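# A SHORT PROOF OF GRAVES'S EXISTENCE THEOREM FOR PROBLEMS OF MAYER

Claude

*Autonomous unpublished manuscript*

Let an absolutely continuous curve $C:\ y=y(x)$ $(a\le x\le b)$ and initial values $\zeta$ determine functions $z_1,\dots,z_s$ as the least solution of

$$z_\sigma(x)=\zeta_\sigma+\int_a^x h_\sigma(t,y,y',z)\,dt. \tag{1}$$

The problem of Mayer treated by Graves¹ is to minimize $I(C,\zeta)=g[a,b,y(a),y(b),\zeta,z(b)]$. He proved that the minimum is attained in every non-empty quasi-closed class whose curves and initial values lie in fixed compact sets. His assumptions, in brief, are that the $h_\sigma$ are non-negative, convex in $y'$ and monotone in $z$ according to a certain pattern, that $g$ increases with $z(b)$, and that certain conditions of continuity, growth and integrability hold. This note gives a shorter proof under slightly weaker assumptions, stated in §§1 and 2.

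The difficulty is that along a minimizing sequence the functions $z$ need not be equicontinuous. Their limit is only known to satisfy a differential inequality, whose right side need be neither Lipschitzian nor integrably bounded. Graves divides the equations into groups and solves these in succession. Increasing groups and decreasing equations each have an existence theorem and a semi-continuity theorem of their own, and the semi-continuity is shown to be uniform in $x$ so that it can be passed to the next group. The proofs use approximation by step functions, and they quote Carathéodory's existence theorem and earlier theorems on the semi-continuity of integrals.

Here the whole system is treated at once. One explicit increasing sequence produces the solution, shows that it is the least, and compares it with the discontinuous limit. No existence or comparison theorem for differential equations, no fixed point theorem, and no semi-continuity theorem is quoted. We use only the elements of Lebesgue's theory and the theorems of Ascoli, Egorov and Helly.² The proof occupies §§1 and 3. Graves's generalizations are obtained in §4. His parametric theorem is proved in Part II, where nothing need be assumed about the monotonicity of $h_\sigma$ in its own variable $z_\sigma$.

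The plan of passing to an inequality by Helly's theorem is in Graves's paper, where the semi-continuity proof is credited to McShane. The estimates of §3 condense Graves's two lemmas. The tangent-plane argument in Theorem 2 is the classical one going back to Tonelli, and much more general results of that kind are due to Cesari, Olech and Ioffe.³

Least solutions of quasi-monotone systems go back to Kamke. Results close to Theorem 1, under boundedness or integrability assumptions not available here, are given by Biles and Schechter and by Bociu, Nguyen and Roy.⁴ Our iteration combines two known devices. One is to add $kz$ to both sides of the equation, for a fixed one-sided Lipschitz constant $k$. The other is to regularize the right side by an infimum and solve each regularized equation.⁵ What I have not met elsewhere is the observation that a single step for each $k=1,2,\dots$ suffices, because $\sum 1/k$ diverges.

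Related minimum problems have recently been studied under the name of Herglotz, for one equation Lipschitzian in $z$ and for linearly coupled systems.⁶ Those results do not contain Graves's theorem, and I know of no later proof of it in its full generality.

> ¹ L. M. Graves, *The existence of an extremum in problems of Mayer*, Transactions of the American Mathematical Society, vol. 39 (1936), pp. 456–471.
>
> ² Helly's theorem states that a uniformly bounded sequence of increasing functions on an interval has a sub-sequence converging at every point.
>
> ³ Tonelli, *Fondamenti di Calcolo delle Variazioni*; for the form used here compare Evans, *Partial Differential Equations*, §8.2. Cesari, *Existence theorems for optimal controls of the Mayer type*, SIAM Journal on Control, vol. 6 (1968). Olech, *Existence theorems for optimal problems with vector-valued cost function*, Transactions of the American Mathematical Society, vol. 136 (1969), pp. 159–180. Ioffe, *On lower semicontinuity of integral functionals*, I, SIAM Journal on Control and Optimization, vol. 15 (1977).
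>
> ⁴ Kamke, Acta Mathematica, vol. 58 (1932), pp. 57–85. Biles and Schechter, *Solvability of a finite or infinite system of discontinuous quasimonotone differential equations*, Proceedings of the American Mathematical Society, vol. 128 (2000), pp. 3349–3360. Bociu, Nguyen and Roy, *Two-point boundary value problems for quasi-monotone dynamical systems*, arXiv:2508.01305, Theorem 2.2.
>
> ⁵ For the first see Ladde, Lakshmikantham and Vatsala, *Monotone Iterative Techniques for Nonlinear Differential Equations*, 1985. For the second see Lepeltier and San Martín, *Backward stochastic differential equations with continuous coefficient*, Statistics and Probability Letters, vol. 32 (1997).
>
> ⁶ Cannarsa, Cheng, Wang and Yan, arXiv:1804.03411; Cannarsa, Cheng, Jin, Wang and Yan, arXiv:1907.05769; Cheng, Zhao and Zhou, arXiv:2104.07546.

## PART I. THE NON-PARAMETRIC PROBLEM

**1. Least solutions and their lower semi-continuity.** Inequalities between vectors hold component by component, and "increasing" and "decreasing" are meant in the weak sense. We write $\|\cdot\|$ for the maximum norm, $\mathbf e_\sigma$ for the $\sigma$th unit vector, and $|E|$ for the measure of a set $E$.

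Let $A$ be a compact set in $xy$-space. A curve is *admissible* if it is absolutely continuous and lies in $A$. The case $a=b$, which can arise in the limit, is allowed. An element $(C,\zeta)$ is *admissible* if $C$ is admissible and (1) has a continuous solution on $[a,b]$. Functions on $[a,b]$ are continued to the left and right by their end values. Convergence $(C_n,\zeta_n)\to(C,\zeta)$ means that $a_n\to a$, $b_n\to b$, $\zeta_n\to\zeta$, and $y_n\to y$ uniformly.

We assume the following for $(x,y)$ in $A$ and all $y',Y',z$.

(H1) Each $h_\sigma$ is non-negative, is continuous together with its gradient $h_{\sigma y'}$, and satisfies the condition of Weierstrass

$$h_\sigma(x,y,Y',z)\ \ge\ h_\sigma(x,y,y',z)+h_{\sigma y'}(x,y,y',z)\cdot(Y'-y'). \tag{2}$$

(H2) Each $h_\sigma$ is increasing in every $z_\rho$ with $\rho\ne\sigma$.

(H3) For each $\sigma$, either (a) $h_\sigma$ is increasing in $z_\sigma$ also; or (b) $h_\sigma$ is decreasing in $z_\sigma$, does not involve $z_{\sigma+1},\dots,z_s$, and has the following property.

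(L) Given an admissible curve and continuous functions $z_1(x),\dots,z_{\sigma-1}(x)$, if $h_\sigma(x,y,y',z)$ is integrable for one continuous choice of $z_\sigma(x)$, it is integrable for every such choice.

By an *upper function* for $(C,\zeta)$ we mean a finite increasing function $u=(u_1,\dots,u_s)$ on $[a,b]$, continuous or not, such that

$$u(a)\ge\zeta,\qquad u'\ge h(x,y,y',u)\quad\text{almost everywhere.}$$

Recall that the derivative of an increasing function is integrable, and that its integral is at most the increment of the function.

**THEOREM 1.** *Assume* (H1)–(H3), *and let $C$ be an admissible curve. If $(C,\zeta)$ has an upper function, then* (1) *has a solution on $[a,b]$ which lies below every upper function.*

After a translation in $z$ we may take $\zeta=0$. Put $f(x,z)=h(x,y(x),y'(x),z)$ and, for $k=1,2,\dots$,

$$f^k_\sigma(x,z)=\inf_{\tau\ge0}\,\bigl[f_\sigma(x,z+\tau\mathbf e_\sigma)+k\tau\bigr].$$

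Rational $\tau$ suffice, so $f^k(x,v(x))$ is measurable when $v$ is. These functions have three properties.

(i) $0\le f^k\le f^{k+1}\le f$.

(ii) $f^k(x,z)+kz$ is increasing in $z$. Indeed its $\sigma$th component is the infimum of $f_\sigma(x,w)+kw_\sigma$ over the half-line $w=z+\tau\mathbf e_\sigma$. Raising $z_\sigma$ shrinks this half-line, and (H2) takes care of the other variables.

(iii) If $v^k\to v$, then $f^k(x,v^k)\to f(x,v)$. Indeed, since $f\ge0$, the infimum may be restricted to $\tau\le f_\sigma(x,v^k)/k$, and this bound tends to zero.

Now define

$$v^1=0,\qquad e^{kx}v^{k+1}(x)=\int_a^x e^{kt}\bigl[f^k(t,v^k)+kv^k\bigr]\,dt. \tag{3}$$

*The sequence lies below every upper function $u$.* If $0\le v^k\le u$, then by (i) and (ii) the integrand in (3) lies between $0$ and $e^{kt}[f(t,u)+ku]\le(e^{kt}u)'$. Since $e^{kt}u$ is non-negative and increasing, the integral exists and $0\le v^{k+1}\le u$. Thus all the $v^k$ are defined and absolutely continuous, they vanish at $a$, and

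$$(v^{k+1})'+k\,(v^{k+1}-v^k)=f^k(x,v^k). \tag{4}$$

*The sequence increases.* Suppose that $(v^k)'\le f^k(x,v^k)$, as is true for $k=1$. By (4) the difference $d=v^{k+1}-v^k$ satisfies $(e^{kx}d)'\ge0$, so $d\ge0$. Then (4), (ii) and (i) give

$$(v^{k+1})'=f^k(x,v^k)-kd\le f^k(x,v^{k+1})\le f^{k+1}(x,v^{k+1}),$$

and the induction continues. Hence $v^k$ increases to a limit $z$ which lies below every upper function.

*The limit is a solution.* We verify the equations (1) in the order $\sigma=1,\dots,s$, so that $z_1,\dots,z_{\sigma-1}$ may be assumed continuous. The functions $f^k_\sigma(x,v^k)$ have an integrable majorant. In case (a) it is $f_\sigma(x,u)\le u'_\sigma$. In case (b) it is $f_\sigma(x,z_1,\dots,z_{\sigma-1},0)$, which is integrable by (L) because

$$f_\sigma\bigl(x,z_1,\dots,z_{\sigma-1},u_\sigma(b)\bigr)\le f_\sigma(x,u)\le u'_\sigma .$$

Fix $x$ and integrate (4):

$$v^{k+1}_\sigma(x)+kc_k=\int_a^x f^k_\sigma(t,v^k)\,dt,\qquad c_k=\int_a^x(v_\sigma^{k+1}-v_\sigma^k)\,dt\ \ge0 .$$

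Since $\sum c_k=\int_a^x z_\sigma\,dt$ is finite and $\sum1/k$ is not, $kc_k\to0$ along a sub-sequence. By (iii) and dominated convergence, $z_\sigma(x)=\int_a^xf_\sigma(t,z)\,dt$. This proves the theorem.

Every solution of (1) is an upper function. Hence an admissible element has a least solution, which we denote by $z[x;C,\zeta]$.

**THEOREM 2.** *Assume* (H1)–(H3). *Let admissible elements $(C_n,\zeta_n)$ converge to $(C,\zeta)$, let $z[b_n;C_n,\zeta_n]$ converge to a finite limit $Z$, and suppose that*

$$\sup_n\int_E\|y_n'\|\,dx\to0\quad\text{as }|E|\to0. \tag{5}$$

*Then $(C,\zeta)$ is admissible and $z[b;C,\zeta]\le Z$.*

The curve $C$ lies in $A$. By (5) it is absolutely continuous, and the integrals $\int\|y_n'\|\,dx$ are bounded. Moreover

$$\int_a^b q\cdot(y_n'-y')\,dx\to0\quad\text{for every bounded measurable }q. \tag{6}$$

For a step function this follows from $y_n\to y$. Any other $q$ is within $\delta$ of a step function having the same bound, except on a set of measure less than $\delta$. By (5), the error made in replacing $q$ by that step function tends to zero with $\delta$, uniformly in $n$.

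The functions $z_n(x)=z[x;C_n,\zeta_n]$ are increasing and uniformly bounded. By Helly's theorem we may suppose that they converge everywhere to an increasing function $u$, with $\zeta\le u\le Z$. In view of Theorem 1 it suffices to show that $u$ is an upper function for $(C,\zeta)$.

Fix $\sigma$ and $a<\alpha<\beta<b$, and take $n$ so large that $[a_n,b_n]$ contains $[\alpha,\beta]$. Almost everywhere on $[\alpha,\beta]$ the functions

$$p_n=h_\sigma(x,y_n,y',z_n),\qquad q_n=h_{\sigma y'}(x,y_n,y',z_n)$$

converge to $p=h_\sigma(x,y,y',u)$ and $q=h_{\sigma y'}(x,y,y',u)$. By Egorov's theorem, $[\alpha,\beta]$ is exhausted up to a null set by an increasing sequence of sets $E$, on each of which the convergence is uniform and $p,q$ are bounded. Since $h_\sigma\ge0$, condition (2) gives

$$z_{n\sigma}(\beta)-z_{n\sigma}(\alpha)\ \ge\ \int_Eh_\sigma(x,y_n,y_n',z_n)\,dx\ \ge\ \int_Ep_n\,dx+\int_Eq_n\cdot(y_n'-y')\,dx. \tag{7}$$

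The last integral tends to zero, by (6) and the uniform convergence of $q_n$ on $E$. Letting first $n$ and then $E$ increase, we obtain

$$u_\sigma(\beta)-u_\sigma(\alpha)\ge\int_\alpha^\beta p\,dx.$$

Differentiation gives $u_\sigma'\ge p$ almost everywhere, as required.

**2. The existence theorem.** Let $S$ be a compact set in $xyz$-space. We add three hypotheses.

(H4) The function $g(a,b,\eta,Y,\zeta,Z)$ is continuous for $(a,\eta,\zeta)$ in $S$, $(b,Y)$ in $A$ and all $Z$, and is increasing in $Z$. For each index $\sigma^*$ in a certain non-empty set, $g\to+\infty$ when $Z_{\sigma^*}\to+\infty$ and the other arguments stay fixed.

(H5) For some index $\sigma_0$, the ratio $h_{\sigma_0}/\|y'\|$ tends to $+\infty$ with $\|y'\|$, uniformly for $(x,y)$ in $A$ and $z$ in any bounded set.

(H6) Each unstarred index $\sigma$ satisfies an inequality $h_\sigma\le\mu h_{\sigma^*}+\nu(x)$, for some starred index $\sigma^*$, constant $\mu>0$ and integrable function $\nu$.

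A class $K$ of admissible elements is *quasi-closed* if an admissible element belongs to $K$ whenever it is the limit of a sequence from $K$ whose curves are equally absolutely continuous. The last phrase means that the $\delta$ in the definition of absolute continuity can be chosen independently of the curve. It is implied by (5).

**EXISTENCE THEOREM.** *Assume* (H1)–(H6). *Let $K$ be a non-empty quasi-closed class of admissible elements with $(a,y(a),\zeta)$ in $S$. Then*

$$I(C,\zeta)=g\bigl(a,b,y(a),y(b),\zeta,z[b;C,\zeta]\bigr)$$

*attains its minimum on $K$.*

This contains the theorem of Graves's §2. His hypotheses (III)–(VII) imply (H1)–(H3), his (I) and (II) are (H4), his (VIII) implies (H5), and his (IX) is (H6).

The function $I$ is also the same as his. He supposes that, for certain integers $r_1<r_2<\cdots$, the first $r_j$ equations involve only the first $r_j$ unknowns, and he takes the least solution of each group in turn. In that situation the first $r_j$ components of (3) are the iteration for the first $r_j$ equations, and so converge to their least solution. Each group of components of our $z$ is therefore the least solution of its own equations, given the earlier groups.

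**3. Proof of the theorem.** Choose $(C_n,\zeta_n)$ in $K$ with $I(C_n,\zeta_n)\to m=\inf_KI<+\infty$. Put $z_n(x)=z[x;C_n,\zeta_n]$ and $Z_n=z_n(b_n)$. Since $A$ and $S$ are compact, we may suppose that $P_n=(a_n,b_n,y_n(a_n),y_n(b_n),\zeta_n)$ converges to a point $P=(a,b,\eta,Y,\zeta)$.

Suppose that a starred component $Z_{n\sigma^*}$ tends to $+\infty$ along a sub-sequence. For each $\tau>0$ we then have $Z_n\ge\zeta_n+\tau\mathbf e_{\sigma^*}$ far enough along it, and hence $g(P,\zeta+\tau\mathbf e_{\sigma^*})\le m$. This contradicts (H4). So the starred components of $Z_n$ are bounded, and integration of (H6) bounds the others. As $\zeta_n\le z_n\le Z_n$, there is an $N$ with $\|z_n(x)\|\le N$ for all $n$ and $x$.

By (H5), for each $\epsilon>0$ there is an $M$ such that $\|y'\|\le M+\epsilon h_{\sigma_0}(x,y,y',z)$ whenever $(x,y)$ is in $A$ and $\|z\|\le N$. Therefore

$$\int_E\|y_n'\|\,dx\le M|E|+2N\epsilon,$$

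which proves (5). By Ascoli's theorem we may pass to a sub-sequence for which $(C_n,\zeta_n)\to(C,\zeta)$ and $Z_n\to Z$. By Theorem 2 the element $(C,\zeta)$ is admissible, hence in $K$, and

$$m\le I(C,\zeta)=g\bigl(P,z[b;C,\zeta]\bigr)\le g(P,Z)=\lim g(P_n,Z_n)=m.$$

The proof is complete.

**4. Extensions.** The same proof yields the four generalizations in Graves's §4. The reductions used for the last three are his.

*Side conditions linear in $y'$.* Let $R$ be the set of $(x,y,y')$, with $(x,y)$ in $A$, defined by finitely many conditions $\theta(x,y)\cdot y'+\Theta(x,y)\ge0$ with continuous coefficients. An equation counts as two inequalities, and $\theta$ may vanish. Require admissible curves to lie in $R$ almost everywhere. The hypotheses on $h$ are now imposed only on $R$, with one exception: (2), and the continuity of the functions appearing in it, are required whenever $(x,y,Y')$ is in $R$ and $(x,\bar y,y')$ is in $R$ for some $\bar y$.

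The limit curve in Theorem 2 lies in $R$, since by (6) and uniform convergence the inequalities

$$\int_\alpha^\beta[\theta(x,y_n)\cdot y_n'+\Theta(x,y_n)]\,dx\ge0$$

pass to the limit for all $a<\alpha<\beta<b$. Thus (7) uses (2) only at permitted points, with $\bar y=y(x)$. Nothing else changes.

*Bounds on $z$.* Let the data be given only for $\beta_\sigma(x,y)\le z_\sigma\le B_\sigma(x,y)$, where $\beta_\sigma\le B_\sigma$ are continuous with values in $[-\infty,\infty)$ and $(-\infty,\infty]$ respectively. Let $g\to+\infty$ be required only where $B_{\sigma^*}(b,Y)=+\infty$. Extend $h$ by replacing each $z_\sigma$ with the nearest point of its interval, which preserves the hypotheses on $h$. Suppose that the elements of $K$ satisfy $\beta(x,y(x))\le\zeta$ and $z[x;C,\zeta]\le B(x,y(x))$.

Then §3 applies unchanged. It evaluates $g$ only at points $(P_n,W)$ with $\zeta_n\le W\le Z_n$ and at limits of such points, and $Z_{n\sigma^*}\to+\infty$ forces $B_{\sigma^*}(b,Y)=+\infty$.

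*Exact derivatives.* Let the functions $F_\sigma(x,y)$ be continuously differentiable near $A$. Adding $F_{\sigma x}+F_{\sigma y}\cdot y'$ to $h_\sigma$ does not affect (H5), and it changes the integral of $h_\sigma$ by a bounded amount. So (H5) and (H6) need hold only after such additions. If $h\ge0$ holds only after such an addition, we take $z+F(x,y)$ as the new unknown.

*Unbounded regions.* Let $A$ be merely closed, let (H5) and (H6) hold on each bounded part of it, and let the end values $(a,y(a),\zeta)$ and $(b,y(b))$ of the elements of $K$ lie in compact sets. Suppose that some starred $z_{\sigma^*}[b;C,\zeta]$ tends to $+\infty$ with the greatest distance of $C$ from the origin. The bound for the starred components in §3 used neither (H5) nor (H6). It confines the minimizing sequence to a compact part of $A$, where the rest of the proof applies.

## PART II. THE PARAMETRIC PROBLEM

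**5. Least solutions in parametric form.** Now let $A$ be compact in $y$-space. The admissible curves are the rectifiable curves in $A$, represented by absolutely continuous functions $y(t)$. In place of (H1) we assume the following.

(H1′) Each $h_\sigma(y,y',z)$ is non-negative and positively homogeneous of degree one in $y'$. For $y'\ne0$ it is continuous together with $h_{\sigma y'}$, and (2) holds when $y'\neq0$ and $Y'\ne0$.

We put $h=0$ for $y'=0$. Then $h$ is continuous, (2) holds for $Y'=0$ as well, and for each $N$ there is a constant $c_N$ with

$$0\le h_\sigma(y,y',z)\le c_N\|y'\|\qquad(\|z\|\le N). \tag{8}$$

A solution of (1) is constant on every interval on which the arc length is constant. By homogeneity, the change of variable to arc length therefore matches the solutions for any representation with those for the representation by arc length. So admissibility and the end value of the least solution do not depend on the parameter.

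**THEOREM 3.** *Under* (H1′) *and* (H2) *alone, the conclusions of Theorems 1 and 2 hold, with $t$ in place of $x$.*

In Theorem 1, (H3) served only to provide an integrable majorant. This is now given by (8), since the $v^k$ are uniformly bounded. In Theorem 2 we let the sets $E$ exhaust the part of $[\alpha,\beta]$ where $y'\ne0$. Nothing is lost, because $p=0$ on the remainder.

**6. The parametric existence theorem.** A class is now *quasi-closed* if it contains each admissible limit of a sequence of its elements whose curves have bounded lengths. Curves converge when suitable representations of them converge uniformly. The set $S$ is compact in $yz$-space.

**EXISTENCE THEOREM.** *Assume* (H1′), (H2), (H4) *with the arguments $a,b$ omitted, and* (H6) *with $\nu=0$. Suppose that for some $\sigma_0$ and every $N$ there is an $m_N>0$ such that $h_{\sigma_0}\ge m_N\|y'\|$ for $y$ in $A$ and $\|z\|\le N$. Then $I$ attains its minimum on every non-empty quasi-closed class of admissible elements with $(y(a),\zeta)$ in $S$.*

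As in §3, a minimizing sequence can be chosen with $\|z_n\|\le N$. Then $m_N\int\|y_n'\|\,dt\le2N$, so the lengths are bounded. Represent each curve on $[0,1]$ with constant speed. The derivatives $y_n'$ are then uniformly bounded, so (5) holds, and the proof ends as in §3 by means of Theorem 3.

This contains the theorem of Graves's §6, which assumes in addition that each $h_\sigma$ is monotone in $z_\sigma$ and that the equations are grouped accordingly.

The extensions of §4 carry over, with data independent of $t$. Exact derivatives are harmless because the lower bound for $h_{\sigma_0}$ was used only after integration. Finite equations in $y$ are absorbed into $A$, and the other side conditions take the form $\theta(y)\cdot y'\ge0$.

For these side conditions Graves imposes (2) at a different set of points, namely when $(y,y')$ and some $(\bar y,Y')$ are in $R$. As before, the functions in (2) are understood to be continuous where it is imposed. This case is covered too. Since the $y_n'$ are uniformly bounded, uniform continuity shows that

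$$h_\sigma(y_n,y_n',z_n)-h_\sigma(y,y_n',u)\to0$$

boundedly almost everywhere. We may therefore apply (2) at $(y,y',u)$. This gives (7), up to a term tending to zero, with $p,q$ in place of $p_n,q_n$, and the conclusion follows as before.
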